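# The Limits of Interval Delegation in Markets for Matching with Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Sam, and Shin (2023) show that, for a given distribution of sender types, restricting receivers' reactions improves on full delegation when the productivity $a$ of the signal and the relative heterogeneity $q$ of receivers are small. In their parametrized model, we determine how much of this gain can be guaranteed across bounded type distributions. Without a shape restriction, no percentage gain can be guaranteed unless $a=q=0$. With a monotone hazard rate, a percentage gain can be guaranteed if and only if $a<4(1-q)/(q^2+2q+6)$. For $q\le 1$, the exact guarantee over that class is the gain under the exponential distribution. Any smaller gain is secured by a rule that fixes the ratio of the cap to the highest reaction below it, with a ratio that does not depend on the distribution.

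## 1 Introduction

Since Spence (1973), it has been understood that a market can spend too much on signaling. When signals also guide matching, suppressing them has a cost. Han, Sam, and Shin (HSS, 2023) study a planner who manages this trade-off by limiting the reactions (wages) that receivers (firms) may offer to senders (workers). They reduce her mechanism design problem to the choice of an interval. A cap pools the top senders, which changes their signaling costs and randomizes their matches.

Their Theorems 2 and 3 concern a model with two key parameters: the productivity $a$ of the sender's action and the relative heterogeneity $q$ of receivers. If both are small, then some cap, and even some single reaction, yields more surplus than full delegation. The proofs fix the distribution $G$ of sender types and use continuity at $a=q=0$.

This paper asks how far those theorems can be improved. Can the gain be made uniform in $G$? How large can $a$ and $q$ be? What must the planner know about $G$? We keep their parametrized model and their equilibrium concept. For a class of bounded distributions, we call the infimum of the ratio of optimal surplus to full-delegation surplus the *guarantee* of the class.

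We first find the guarantee for $q\le1$ when the slope of the inverse hazard rate is bounded above (Theorem 1). A generalized Pareto distribution is least favorable, provided its surplus is finite. For monotone hazard rates, this is the exponential distribution. Knowledge of $G$ does not improve the guarantee. The planner can approach it by targeting a fixed ratio between the cap and the highest reaction paid below the cap.

Our main result identifies when the guarantee for monotone hazard rates exceeds one (Theorem 2). Over all $a\in[0,1)$ and $q\ge0$, this happens if and only if
$$
a<a^*(q):=\frac{4(1-q)}{q^2+2q+6}.
$$
The frontier runs from $(a,q)=(2/3,0)$ to $(0,1)$. On and beyond it, truncated exponential distributions make the gain from every interval arbitrarily small, although full delegation loses a fixed share of first-best surplus.

All the numerical designs tabulated in HSS (2023) have $q\ge1$, so the gains found there cannot be made uniform even over log-concave densities. For example, take their baseline values $a=1/2$ and $q=1$ and their support $[0,3]$, with density proportional to $e^{-5z}$. The first best exceeds full delegation by 19 percent, but no interval gains more than 0.022 percent.

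Finally, a shape restriction is indispensable (Theorem 3). Over all bounded distributions, the guarantee is two at $a=q=0$ and one everywhere else. These negative results concern the size of the gain. They do not say that it is exactly zero for a given bounded distribution.

### 1.1 Related literature

HSS (2024a) characterize the equilibrium that we use. HSS (2024b) study how intervals divide surplus between the two sides of the market.

Hoppe, Moldovanu, and Sela (2009) compare assortative matching under costly signaling with random matching. In their symmetric continuum model, the ranking turns on whether the coefficient of variation exceeds one. Hazard rates play a similar role in Hartline and Roughgarden (2008) and Xiao (2026). In those comparisons the exponential distribution is neutral. Here it can favor either regulation or full delegation, and Theorem 2 says which.

Frankel and Kartik (2026) show that isoelastic signaling wastes a constant share of surplus, and that separation beats complete pooling when types are sufficiently dispersed. The constant efficiency ratio in Section 2 and the idea behind Theorem 3 are close to these observations. Our bounds must also cover every partial pool and every floor, with productive signals. Whitmeyer (2026) shows in a certification model that pooling at the bottom helps under mild conditions, and remarks that the effect of pooling at the top depends on curvature. An interval of reactions can pool only at the top.

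Our classes of distributions are the $\lambda$-regular classes of Schweizer and Szech (2019). The proof of Theorem 1 uses the cut criterion of Karlin and Novikoff (1963). The rational functions in Appendix C come from the classical continued fraction for the incomplete gamma function, and we verify the bounds directly.

## 2 Preliminaries

There are unit masses of senders and receivers. Sender types follow $G\in\mathcal G$, the set of distributions with a bounded support $[0,\bar z]$ and a continuous positive density $g$ on $(0,\bar z)$. The receiver at the same percentile as sender $z$ has type $kz^q$, where $q\ge0$. If sender $z$ takes action $s$ and receiver $x$ reacts with $t$, their utilities are
$$
t-\beta s^2/z\quad\text{and}\quad As^axz-t,\qquad 0\le a<1 .
$$
Rescaling actions and utilities, we set $A=k=\beta=1$. Define
$$
b=\frac a2,\qquad \nu=\frac{q+2}{1-b},\qquad \gamma=\nu-1,\qquad \kappa=b+\frac1\nu ,
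$$
so that $1-\kappa=(q+1)/\nu$. Let $m(h)=\mathbb E[z\mid z\ge h]$.

### 2.1 Equilibrium

The planner chooses an interval of reactions. We use the following description of the unique stronger monotone competitive signaling equilibrium (HSS 2024a; HSS 2023, Section 4 and Propositions 2–4). There are thresholds $0\le z_\ell\le h\le\bar z$.

1. Senders below $z_\ell$ stay out of the market.
2. Senders in $[z_\ell,h)$ separate and are matched assortatively. The action $s=\sigma_\ell(z)$ solves
$$
s^{2-a}=\kappa z^{q+2}+(1-\kappa)z_\ell^{q+2}(s_\ell/s)^{a(q+2)},\qquad s_\ell^{2-a}=z_\ell^{q+2}. \tag{1}
$$
The net surplus of the match is $R_\ell(z)=z^{q+1}\sigma_\ell(z)^a-\sigma_\ell(z)^2/z$.
3. Senders above $h$ pool and are matched randomly with the receivers at the same percentiles. Their action is the largest root of $h^qm(h)s^a-s^2/h=R_\ell(h)$. The right side is zero if $h=z_\ell$, and the action is zero if $h=0$.

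For every $h\in(0,\bar z)$, some *cap* $[0,t_h]$ induces the thresholds $(0,h)$, and some single reaction induces $(h,h)$.

Full delegation induces $(0,\bar z)$. Actions and match surpluses are then
$$
\sigma(z)=(\kappa z^{q+2})^{1/(2-a)},\qquad R(z)=(1-\kappa)z^{q+1}\sigma(z)^a=(1-\kappa)\kappa^{b/(1-b)}z^\gamma ,
$$
and aggregate surplus is $\Pi_s(G)=\int R\,dG$. For comparison, with $0^0=1$,
$$
\max_s\,(xzs^a-s^2/z)=(1-b)\,b^{b/(1-b)}\,x^{1/(1-b)}z^{(1+b)/(1-b)}. \tag{2}
$$
This function is supermodular. The first-best surplus of the types above any $h\ge0$ is therefore $\Lambda\int_h^{\bar z}R\,dG$, where
$$
\Lambda=\frac{1-b}{1-\kappa}\Big(\frac b\kappa\Big)^{b/(1-b)}>1 .
$$

### 2.2 The planner's value

Under a cap with threshold $h$, the pooled action $S=S(h)$ is the largest root of
$$
h^qm(h)S^a-S^2/h=R(h). \tag{3}
$$
With $y=(S/\sigma(h))^2>1$, this equation reads
$$
\frac{m(h)}h=M(y):=y^{-b}(1-\kappa+\kappa y). \tag{4}
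$$
Because $\kappa>b$, the function $M$ increases strictly from $1$ to $\infty$ on $[1,\infty)$. Aggregate surplus is $\Pi_w(h,G)=\Phi(h,S(h))$, where
$$
\Phi(h,s)=\int_0^hR\,dG+s^am(h)\int_h^{\bar z}z^q\,dG-s^2\int_h^{\bar z}\frac{dG}z .
$$
Eliminating $S^2$ with (3) gives
$$
\Pi_w(h,G)=\int_0^hR\,dG+R(h)\int_h^{\bar z}\frac hz\,dG+m(h)S^a\int_h^{\bar z}\Big(z^q-\frac{h^{q+1}}z\Big)dG. \tag{5}
$$
Likewise, the single reaction with threshold $h$ yields
$$
\Pi_p(h,G)=m(h)S_p^a\int_h^{\bar z}\Big(z^q-\frac{h^{q+1}}z\Big)dG,\qquad S_p^{2-a}=h^{q+1}m(h). \tag{6}
$$

Let $V(G)$ be the supremum of equilibrium surplus over all intervals, and $V_p(G)$ the supremum over single reactions. By the Interval Delegation Principle (HSS 2023, Proposition 1), $V(G)$ also bounds the surplus in any stronger monotone equilibrium of any mechanism in their class.

**Lemma 1.** *For $G\in\mathcal G$, we have $V(G)=\sup_{0<h<\bar z}\Pi_w(h,G)$ and $V_p(G)=\sup_{0<h<\bar z}\Pi_p(h,G)$.*

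The proof is in Appendix A. Unbounded distributions will serve only as limits of bounded ones. If $\bar z=\infty$ and $\mathbb E[z^\gamma]<\infty$, we take (5), (6), and the formulas in Lemma 1 as definitions. In both cases the first-best bound gives $\Pi_w(h,G)\to\Pi_s(G)$ as $h\to\bar z$.

Let $G^T$ denote $G$ conditioned on $z\le T$.

**Lemma 2.** *For every $T\in(0,\bar z)$,*
$$
\frac{V(G^T)}{\Pi_s(G^T)}\le\frac{V(G)}{\int_0^TR\,dG},
$$
*and the same inequality holds with $V_p$ in place of $V$.*

**Proof.** Fix $h<T$. Truncation lowers $m(h)$, and hence lowers $S$ and $S_p$. All integrands in (5) and (6) are nonnegative. Thus $G(T)\Pi_w(h,G^T)\le\Pi_w(h,G)$, and similarly for $\Pi_p$. Finally, $G(T)\Pi_s(G^T)=\int_0^TR\,dG$. ∎

## 3 Guaranteed Gains from Interval Delegation

Let $\mathcal G_\eta$ consist of the distributions in $\mathcal G$ for which
$$
\frac{1-G(z)}{g(z)}-\eta z\quad\text{is nonincreasing on }(0,\bar z).
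$$
The class $\mathcal G_0$ is the monotone hazard rate class. It includes log-concave densities, and in particular the four Beta distributions used by HSS (2023).

Let $G_\eta$ be the generalized Pareto distribution, with $1-G_\eta(z)=(1+\eta z)^{-1/\eta}$. Its inverse hazard rate is $1+\eta z$. Its support ends at $\bar z_\eta=-1/\eta$ if $\eta<0$, and at $\bar z_\eta=\infty$ otherwise. Thus $G_0$ is exponential and $G_{-1}$ is uniform. The surplus $\Pi_s(G_\eta)$ is finite exactly when $\eta<1/\gamma$.

### 3.1 The jump ratio

**Definition 1.** The *jump ratio* of a binding cap is the cap divided by the supremum of the reactions paid to senders outside the pool.

By the envelope condition, a separating sender has utility $\int_0^z\sigma(u)^2u^{-2}du=\sigma(z)^2/(\gamma z)$. She is therefore paid $(1+1/\gamma)\sigma(z)^2/z$. Indifference of type $h$ gives $t_h=(y+1/\gamma)\sigma(h)^2/h$. The jump ratio is thus
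$$
\rho=\frac{\gamma y+1}{\gamma+1}.
$$
By (4), fixing $\rho$ is the same as fixing $m(h)/h$, whatever $G$ is. The ratio can be read from the equilibrium distribution of reactions.

### 3.2 Least favorable distributions

**Theorem 1.** *Let $q\le1$ and $\eta<1/\gamma$.*

*(i) Suppose that under $G_\eta$, a cap with jump ratio $\rho$ yields $\Gamma\,\Pi_s(G_\eta)$, where $\Gamma\ge1$. Then every $G\in\mathcal G_\eta$ admits a cap with jump ratio $\rho$, and every such cap yields at least $\Gamma\,\Pi_s(G)$.*

*(ii) The guarantees of intervals and of single reactions are*
$$
\inf_{G\in\mathcal G_\eta}\frac{V(G)}{\Pi_s(G)}=\frac{V(G_\eta)}{\Pi_s(G_\eta)},\qquad
\inf_{G\in\mathcal G_\eta}\frac{V_p(G)}{\Pi_s(G)}=\frac{V_p(G_\eta)}{\Pi_s(G_\eta)} .
$$

**Proof.** Fix a threshold $h$ for $G_\eta$, and let $G\in\mathcal G_\eta$. Under $G$, the ratio $m(z)/z$ is continuous, tends to $\infty$ at $0$, and tends to $1$ at $\bar z$. Some threshold therefore has the same value of this ratio as $h$ has under $G_\eta$. Take any such threshold.

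Rescaling types preserves $\mathcal G_\eta$ and multiplies $\Pi_s$, $\Pi_w$, and $\Pi_p$ by a common factor. We may thus assume that both thresholds equal $h$. The two distributions then share $m(h)$, $S$, and $S_p$.

*Step 1: comparing the distributions.* Put $i=(1-G)/g$ and $\Delta(z)=i(z)-(1+\eta z)$, which is nonincreasing. Let $K(z)=(1-G(z))/(1-G(h))$, and define $K_\eta$ similarly. Inside the support,
$$
K(z)=\exp\Big(-\int_h^z\frac{du}{i(u)}\Big).
$$
Equality of the conditional means gives
$$
\int_h^\infty(K-K_\eta)\,dz=0. \tag{7}
$$

We must have $\bar z\le\bar z_\eta$. Otherwise $\Delta(\bar z_\eta)=i(\bar z_\eta)>0$, so $K>K_\eta$ on $(h,\bar z)$, contrary to (7). We must also have $\Delta(h)\ge0$. Otherwise $K<K_\eta$ on $(h,\bar z)$, again contrary to (7).

It follows that $i(z)\ge1+\eta z$ and $K(z)\le K_\eta(z)$ for $z<h$. Dividing, we obtain
$$
\frac{g(z)}{1-G(h)}\le\frac{g_\eta(z)}{1-G_\eta(h)}\qquad\text{for }z<h. \tag{8}
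$$

Above $h$, the derivative of $\log(K/K_\eta)$ has the sign of $\Delta$. Hence there is $z_0\ge h$ with $K\ge K_\eta$ on $[h,z_0]$ and $K\le K_\eta$ beyond $z_0$. For a smooth convex $f$, equation (7) gives
$$
\mathbb E_G[f\mid z\ge h]-\mathbb E_{G_\eta}[f\mid z\ge h]=\int_h^\infty\big(f'(z)-f'(z_0)\big)(K-K_\eta)\,dz\le0. \tag{9}
$$

*Step 2: comparing the surpluses.* Define, per unit mass of the pool,
$$
B=\frac{\int_0^hR\,dG}{1-G(h)},\qquad C=\mathbb E[R\mid z\ge h],\qquad P=\mathbb E\big[m(h)S^az^q-S^2/z\mid z\ge h\big],
$$
and let $B_\eta,C_\eta,P_\eta$ be their values under $G_\eta$. By (8), $B\le B_\eta$. Since $\gamma\ge1$, the function $R$ is convex, so $C\le C_\eta$ by (9). Since $q\le1$, the integrand of $P$ is concave, so $P\ge P_\eta$.

If $\Gamma\ge1$, then $P_\eta\ge C_\eta$, and
$$
\frac{\Pi_w(h,G)}{\Pi_s(G)}=\frac{B+P}{B+C}\ge\frac{B+P_\eta}{B+C_\eta}\ge\frac{B_\eta+P_\eta}{B_\eta+C_\eta}=\Gamma .
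$$
This proves (i). Together with $V\ge\Pi_s$, it also gives "$\ge$" in the first equality of (ii).

For a single reaction, replace $S$ by $S_p$. The ratio becomes $P/(B+C)$, and $P\ge P_\eta\ge0$ by (9) and (6). This gives "$\ge$" in the second equality.

*Step 3: sharpness.* If $\eta<0$, then $G_\eta\in\mathcal G_\eta$. If $\eta\ge0$, the inverse hazard rate of $G_\eta^T$ is $1+\eta z-(1-G_\eta(T))/g_\eta(z)$. Because $g_\eta$ is decreasing, $G_\eta^T\in\mathcal G_\eta$. Letting $T\to\infty$ in Lemma 2 gives "$\le$" in both equalities. ∎

The best case can also be found exactly.

**Proposition 1.** *For all $a\in[0,1)$ and $q\ge0$, $\ \sup_{G\in\mathcal G_0}V(G)/\Pi_s(G)=\Lambda$.*

**Proof.** The first best gives the upper bound. For the lower bound, let $G(z)=z^j$ on $[0,1]$ and $j\to\infty$. Then $\Pi_s\to R(1)$. For fixed $h\in(0,1)$, we have $\Pi_w(h,G)\to S^a-S^2$, where $S$ solves (3) with $m(h)=1$. This $S$ is continuous in $h$, with limits $0$ and $\kappa^{1/(2-a)}$ at the endpoints. It therefore comes arbitrarily close to the efficient action $b^{1/(2-a)}$. ∎

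For example, let $a=0$ and $q\le1$. Letting $h\to0$ in (6) gives $V_p(G_0)/\Pi_s(G_0)\ge(q+2)/(q+1)^2$, while $\Lambda=(q+2)/(q+1)$. At $q=1/4$, optimal delegation thus raises surplus by between 44 and 80 percent for every $G\in\mathcal G_0$.

## 4 When No Gain Can Be Guaranteed

### 4.1 Monotone hazard rates

**Theorem 2.** *Let $a\in[0,1)$ and $q\ge0$. Then*
$$
\inf_{G\in\mathcal G_0}\frac{V(G)}{\Pi_s(G)}>1\quad\Longleftrightarrow\quad a<a^*(q)=\frac{4(1-q)}{q^2+2q+6}.
$$
*If $a\ge a^*(q)$, then $\Pi_w(h,G_0)$ is strictly increasing in $h$, and for every $T>0$,*
$$
\frac{V(G_0^T)}{\Pi_s(G_0^T)}\le\frac{\int_0^\infty z^\gamma e^{-z}dz}{\int_0^Tz^\gamma e^{-z}dz}. \tag{10}
$$

The frontier can be located by studying high caps. The harder part is to show that lower caps never help once high caps fail, since the pooled action has no closed form in general. We separate the distributional part of this comparison from the equilibrium part.

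For $G=G_0$ we have $m(h)=h+1$. Put $\delta=1/h$, let $y>1$ solve $M(y)=1+\delta$, and put $p=1-1/y$. The distribution enters through
$$
X_j=\mathbb E[(z/h)^j\mid z\ge h]=\int_0^\infty(1+\delta u)^je^{-u}du,\qquad J=\frac{X_q}{X_{-1}} .
$$
The equilibrium response of the pooled action enters through
$$
F=1+\frac{q+2}p\int_0^p\big[(1-u)^{-b}-1\big]du,\qquad D=F\Big(1+\delta\,\frac{(q+1)bp}{1+(q+1)bp}\Big).
$$

**Lemma 3.** *The derivative of $\Pi_w(h,G_0)$ with respect to $h$ has the sign of $J-1-(q+1)\delta/D$.*

A single rational function separates the two parts. Let
$$
r=\max\{1-q,0\},\qquad\lambda=\frac1{h+3},\qquad\varphi=\lambda(1+\delta+\lambda).
$$

**Lemma 4.** *For all $h>0$ and $q\ge0$, $\ J>1+(q+1)\delta/(1+r\varphi)$.*

**Lemma 5.** *If $a\ge a^*(q)$, then $D\ge1+r\varphi$ for all $h>0$.*

These lemmas are proved in Appendices B–D.

**Proof of Theorem 2.** Suppose that $a\ge a^*(q)$. By Lemmas 3–5, $\Pi_w(h,G_0)$ is strictly increasing. Its limit is $\Pi_s(G_0)$, so $V(G_0)=\Pi_s(G_0)$. Lemma 2 gives (10). Since $G_0^T\in\mathcal G_0$, the infimum equals one.

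Now suppose that $a<a^*(q)$. Substituting $\nu=(q+2)/(1-b)$ shows that this is equivalent to
$$
\tfrac12(q+2)b\nu<1-q, \tag{11}
$$
and that equality in (11) corresponds to $a=a^*(q)$. In particular, $q<1$.

As $\delta\to0$, Taylor's theorem gives $X_j=1+j\delta+j(j-1)\delta^2+O(\delta^3)$. Hence
$$
J=1+(q+1)\delta+(q^2-1)\delta^2+O(\delta^3).
$$
Since $M'(1)=1/\nu$, we have $p=\nu\delta+O(\delta^2)$ and $D=1+\frac12(q+2)b\nu\delta+O(\delta^2)$. Therefore
$$
J-1-\frac{(q+1)\delta}D=(q+1)\Big[\tfrac12(q+2)b\nu-(1-q)\Big]\delta^2+O(\delta^3).
$$
By (11) and Lemma 3, $\Pi_w(h,G_0)$ decreases strictly to $\Pi_s(G_0)$ for large $h$. Thus $V(G_0)>\Pi_s(G_0)$, and Theorem 1(ii) completes the proof. ∎

The example in the introduction is a rescaling of $G_0^{15}$. At $a=1/2$ and $q=1$, we have $\gamma=3$ and $\Lambda=3\cdot2^{-4/3}\approx1.19$. The right side of (10) is $(1-691e^{-15})^{-1}<1.00022$.

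### 4.2 Unrestricted distributions

At $a=q=0$, complete pooling attains the first best, so $V(G)=V_p(G)=2\Pi_s(G)$ for every $G$. No uniform gain survives at any other parameter value.

**Theorem 3.** *If $(a,q)\ne(0,0)$, then*
$$
\inf_{G\in\mathcal G}\frac{V(G)}{\Pi_s(G)}=1\qquad\text{and}\qquad\inf_{G\in\mathcal G}\frac{V_p(G)}{\Pi_s(G)}=0 .
$$
*Both statements remain true if the density is required to be decreasing.*

**Proof.** The hypothesis gives $\gamma>\max\{1,q\}$. Take $0<\eta<1/\gamma$ and put $L=h+1/\eta$. Under $G_\eta$ and conditional on $z\ge h$, we can write $z=h+L(Y-1)$, where $\Pr(Y>u)=u^{-1/\eta}$ for $u\ge1$. Hence $L(Y-1)\le z\le LY$. All expectations below are conditional on $z\ge h$.

By Jensen's inequality and (2), the surplus per unit mass of a pool with any common action is at most
$$
\max_s\Big(s^a\,\mathbb E[z^q]\,\mathbb E[z]-\frac{s^2}{\mathbb E[z]}\Big)\le L^\gamma\,\mathbb E[Y^q]^{1/(1-b)}\,\mathbb E[Y]^{(1+b)/(1-b)} .
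$$
Under full delegation, the same types produce at least $R(1)L^\gamma\,\mathbb E[(Y-1)^\gamma]$ per unit mass.

As $\eta\uparrow1/\gamma$, the moments $\mathbb E[Y^q]$ and $\mathbb E[Y]$ stay bounded, whereas $\mathbb E[(Y-1)^\gamma]\to\infty$. Given $\varepsilon\in(0,1)$, we can therefore choose $\eta$ so that every pool, at every $h$, produces at most $\varepsilon\int_h^\infty R\,dG_\eta$. Then $V(G_\eta)=\Pi_s(G_\eta)$ and $V_p(G_\eta)\le\varepsilon\Pi_s(G_\eta)$. Now let $T\to\infty$ in Lemma 2. Each $G_\eta^T$ has a decreasing density. ∎

In particular, the neighborhood of $(0,0)$ in Theorem 3 of HSS (2023) cannot be chosen independently of $G$.

## 5 Conclusion

In the parametrized model of HSS (2023), the gain from interval delegation is uniform over monotone hazard rates exactly when $a<a^*(q)$. In that region, the exponential distribution gives the sharp guarantee, and a target for the jump ratio comes arbitrarily close to it. Outside that region, a planner needs finer information about the distribution to be sure of any fixed percentage gain.

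One case remains open. For $q>1$, Theorem 2 shows that the guarantee of intervals over $\mathcal G_\eta$ is one whenever $\eta\ge0$. We have not determined it for $\eta<0$, because Step 2 of Theorem 1 uses the concavity of $z^q$.

# Appendix

## A Proof of Lemma 1

Consider an equilibrium with thresholds $(z_\ell,h)$. By (1), $\sigma_\ell\ge\sigma$. Match surplus decreases in $s$ when $s^{2-a}\ge bz^{q+2}$, and $\kappa>b$. Hence $R_\ell\le R$. If $h=\bar z$, surplus is at most $\Pi_s$, which is a limit of values of $\Pi_w$.

Let $0<h<\bar z$. Since $R_\ell(h)\le R(h)$, the pooled action satisfies $s\ge S(h)$. Since $R_\ell\le R$ and $R\ge0$, surplus is at most $\Phi(h,s)$. Now
$$
\frac{\partial\Phi}{\partial h}=g(h)\Big[R(h)-h^qm(h)s^a+\frac{s^2}h\Big]+s^am'(h)\int_h^{\bar z}z^q\,dG, \tag{A1}
$$
which is nonnegative whenever $s\ge S(h)$. Keep $s$ fixed and raise the threshold. Either we reach a first $h'\ge h$ with $S(h')=s$, in which case $\Phi(h,s)\le\Pi_w(h',G)$, or we reach $\bar z$, in which case $\Phi(h,s)\le\Pi_s(G)$.

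If $h=0$, surplus is zero for $a>0$ and $\mathbb E[z]\,\mathbb E[z^q]$ for $a=0$. These are the limits of both (5) and (6) as $h\to0$.

Finally, every value of $\Pi_w$ is attained by a cap, and every value of $\Pi_p$ by a single reaction. ∎

## B Proof of Lemma 3

Write $m=m(h)$ and define
$$
\theta=bh^{q+1}mS^{a-2}=\frac{b(1-\kappa+\kappa y)}{\kappa y}\le\frac b\kappa<1,\qquad N=M(y)-y^{-b}=\kappa p\,y^{1-b}.
$$
Differentiate (3), using $m'=1$ and $R'=\gamma R/h$. Then substitute $S^2/h=h^qmS^a-R$ and $\nu R=(q+1)h^{q+1}S^ay^{-b}$. This gives
$$
\frac{2S}h(1-\theta)S'=h^qS^a+\frac{(q+1)h^qmS^a-\nu R}h=h^qS^a\big[1+(q+1)N\big].
$$
At $s=S$, the bracket in (A1) vanishes, so
$$
\frac{\partial\Phi}{\partial h}=e^{-h}h^qS^aX_q,\qquad\frac{\partial\Phi}{\partial s}=e^{-h}\,\frac{2S}h\,(\theta X_q-X_{-1}).
$$
Combining these equations yields
$$
\frac{d\Pi_w}{dh}=\frac{e^{-h}h^qS^a}{1-\theta}\Big\{X_q\big[1+(q+1)N\theta\big]-X_{-1}\big[1+(q+1)N\big]\Big\}.
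$$
This has the sign of
$$
J-1-(q+1)\frac{N(1-\theta)}{1+(q+1)N\theta}. \tag{A2}
$$
Using $\kappa-b=1/\nu$, $\ 1-\kappa=(q+1)/\nu$, and $1-b=(q+2)/\nu$, we have
$$
N\theta=bp(1+\delta),\qquad N(1-\theta)=\frac{p\,y^{1-b}}\nu\big[1+(q+1)bp\big],
$$
$$
\delta=M(y)-1=y^{1-b}\big[1-(1-p)^{1-b}-(1-\kappa)p\big]=\frac{p\,y^{1-b}}\nu F .
$$
The fraction in (A2) therefore equals $\delta/D$. ∎

## C Proof of Lemma 4

If $f$ and $f'$ are bounded on $[h,\infty)$, integration by parts gives
$$
f(h)=\int_h^\infty e^{h-z}\big(f(z)-f'(z)\big)dz. \tag{A3}
$$
Since $\delta-\lambda=3\delta\lambda$, we also have
$$
0<\delta-\varphi=2\delta\lambda-\lambda^2<2\delta\lambda. \tag{A4}
$$

*Step 1: an upper bound on $X_{-1}$.* Let $Q(z)=z^4+12z^3+36z^2+24z$ and $f(z)=(z^3+11z^2+26z+6)/Q(z)$. Expanding shows that $f-f'=1/z+144/Q^2$. By (A3), $X_{-1}<hf(h)$, that is,
$$
\frac1{X_{-1}}>1+\frac\delta{1+\varphi_0},\qquad\varphi_0=\frac{h^2+8h+6}{h(h^2+10h+18)} .
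$$
Moreover, $\varphi=(h^2+5h+3)/(h(h+3)^2)$ exceeds $\varphi_0$, because
$$
(h^2+5h+3)(h^2+10h+18)-(h^2+8h+6)(h+3)^2=h^3+8h^2+12h .
$$
Hence
$$
\frac1{X_{-1}}>1+\frac\delta{1+\varphi}. \tag{A5}
$$

*Step 2: the case $q\ge1$.* Jensen's inequality gives $X_q\ge(1+\delta)^q$. By (A4) and (A5), $1/X_{-1}>(1+2\delta)/(1+\delta)$. Bernoulli's inequality then gives
$$
J>(1+q\delta)\Big(1+\frac\delta{1+\delta}\Big)\ge1+(q+1)\delta .
$$
From now on, let $q<1$, so that $r=1-q\in(0,1]$.

*Step 3: a lower bound on $X_q$.* Let $\psi(z)=(z+2)/(z(z+3))$ and $f(z)=z^{-r}/(1+r\psi(z))$. Then
$$
z^{-r}-(f-f')=\frac{rz^{-r}}{(1+r\psi)^2}\Big[-\psi'-\frac{1+r\psi}{z(z+3)}\Big].
$$
Since $r\le1$, the bracket is at least
$$
\frac{(z^2+4z+6)-(z^2+4z+2)}{z^2(z+3)^2}>0 .
$$
Write $\psi=\psi(h)=\delta-\delta\lambda$. By (A3), $X_{-r}\ge1/(1+r\psi)$. Integration by parts gives $X_q=1+q\delta X_{-r}$, so
$$
X_q\ge1+\frac{q\delta}{1+r\psi}. \tag{A6}
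$$

*Step 4: combining the bounds.* Multiplying (A5) and (A6) and simplifying, we obtain
$$
J-1-\frac{(q+1)\delta}{1+r\varphi}>\frac{q\delta}{1+\varphi}\Big[\frac{1+\varphi+\delta}{1+r\psi}-\frac{1+2\varphi}{1+r\varphi}\Big].
$$
It remains to show that
$$
(1+\varphi+\delta)(1+r\varphi)-(1+2\varphi)(1+r\psi)\ge0 .
$$
The left side is affine in $r$. At $r=0$ it equals $\delta-\varphi$. At $r=1$ it equals $(1+2\varphi)\delta\lambda-\varphi(\delta-\varphi)$. Both values are positive by (A4). ∎

## D Proof of Lemma 5

Since $D\ge F\ge1$, the claim holds for $q\ge1$. Let $q<1$.

*Step 1: a simpler bound.* Put $\xi=(q+2)bp/2$. The inequality $(1-u)^{-b}\ge1+bu+b(1+b)u^2/2$ gives $F\ge1+\xi+\xi(1+b)p/3$. Also, $(q+1)bp\ge\xi$. Therefore
$$
D\ge F+\delta F\frac{\xi}{1+\xi}\ge1+\xi\Big(1+\delta+\frac{(1+b)p}3\Big). \tag{A7}
$$

*Step 2: reduction to the frontier.* Fix $q$ and $\delta$. Since $\partial\kappa/\partial b=(q+1)/(q+2)$, at fixed $y>1$ we have
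$$
\frac{\partial\log M(y)}{\partial b}=-\log y+\frac{q+1}{q+2}\cdot\frac{y-1}{1+\kappa(y-1)}\le-\log y+\frac{y-1}{1+(y-1)/2}\le0 .
$$
The first inequality uses $\kappa\ge1/(q+2)\ge(q+1)/(2(q+2))$. The second is the standard bound $\log y\ge2(y-1)/(y+1)$.

Because $M$ increases in $y$, the solution of $M(y)=1+\delta$ is nondecreasing in $b$. So are $p$ and the right side of (A7). It is thus enough to bound that expression at $a=a^*(q)$.

*Step 3: the frontier.* Here $(q+2)b\nu/2=r$. Since $\nu=q+2+b\nu$, we get
$$
\nu\Big(1+\frac{bq}2\Big)=q+2+r=3. \tag{A8}
$$
For $y\ge1$,
$$
M''(y)=by^{-b-2}\big[(1-\kappa)(1+b)-\kappa(1-b)y\big]\le\frac{bq}\nu ,
$$
because the bracket is decreasing and equals $q/\nu$ at $y=1$. Taylor's theorem gives
$$
\delta\le\frac{y-1}\nu\Big(1+\frac{bq(y-1)}2\Big).
$$
Taking reciprocals and using $1/(1+u)\ge1-u$ and (A8), we find
$$
h\ge\frac\nu{y-1}-\frac{\nu bq}2=\frac\nu p-3 .
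$$
Thus $p/\nu\ge\lambda$, and $\xi=rp/\nu\ge r\lambda$. By (A8), $\nu(1+b)\ge3$, so $(1+b)p/3\ge p/\nu\ge\lambda$. Substituting in (A7) gives
$$
D\ge1+r\lambda(1+\delta+\lambda)=1+r\varphi . \qquad ∎
$$
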